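\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Reducing Continuous Finite-Horizon Tasks to a Single Avoid Task with One Additional State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hamilton-Jacobi reachability solves a short list of fundamental tasks, and recent work asks which composite tasks can be reduced to them when an adversary is present.
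We show that, on a finite horizon and for outputs with given bounds on size and speed, every continuous task can be so reduced.
After one integrator is appended to the system, the value of the task is exactly the value of a single avoid task, maximized over the integrator's initial state.
The constraint function depends on the task and the bounds, but not on the dynamics.
This covers signal temporal logic with bounded windows and continuous predicates, at any nesting depth.
We then determine how regular a dynamics-independent reduction can be.
A reduction to a generalized reach-avoid task with H\"older data exists, in some finite dimension, if and only if the task is H\"older continuous and $O(\log(1/\ep))$ bits about the past suffice to compare its score with a threshold up to error $\ep$.
Two integrators are then enough.
For general Lipschitz tasks, our one-integrator constraint has a logarithmic modulus of continuity, and a simple response formula shows that no finite number of additional states can improve it.
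\end{abstract}

\section{Introduction}
Hamilton-Jacobi reachability (HJR) decides whether a system can complete a task against a worst-case disturbance by solving a partial differential equation (PDE) on the state space.
Its classical tasks are to reach a target, to avoid an obstacle, or to do both \cite{mitchell,margellos,fisac}.
Hirsch, Sharpless, Lee, and Herbert \cite{gra} recently unified these as the generalized reach-avoid (GRA) task, and showed that GRA values represent all sufficiently regular solutions of the canonical PDE of HJR.
They left open the problem of reducing more complex tasks to this primitive.

The main approach so far is decomposition, in which several fundamental tasks are solved in succession on the original state space \cite{chen}.
Without an adversary, there are composition rules for broad classes of temporal logic formulas \cite{bellman,operator}.
With an adversary, exact rules are known for certain dual objectives \cite{dual}, for a change of task at a fixed time \cite{gra}, and for a reach-avoid task followed by another task under a monotonicity condition \cite{twoplayer}.
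Without that condition, the last rule already fails for two reach-avoid tasks in sequence \cite{twoplayer}.

A general task depends on the whole trajectory, and dynamic programming for it leads to an equation on an infinite-dimensional space of histories \cite{pathdep}.
The usual way back to finite dimensions is to append a few statistics of the past to the state, which requires special structure \cite{carlier,jones}.
This suggests three questions.
\begin{itemize}
\item Which tasks become exactly a GRA task after finitely many states are appended?
\item How many states are needed?
\item When can the resulting GRA data be H\"older continuous, so that a grid of polynomial size resolves them?
\end{itemize}

We answer these questions for finite-horizon tasks on outputs of bounded size and speed, and for reductions that do not depend on the dynamics.
Every continuous task has such a reduction, one state suffices, and the avoid task is the only primitive needed.
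The controller uses the extra state to write down the history of the output, and the constraint function makes it unprofitable to write anything false.
The answer to the third question is governed by the amount of information that the past must pass to the future.

The results are analogous to Kolmogorov's superposition theorem \cite{kolmogorov} and to Vitushkin's obstruction to smooth superpositions \cite{vitushkin}.
Several ingredients have precedents.
Coding a Lipschitz path by up and down steps goes back to \cite{entropy}.
Letting a player resolve the choices of a monitor online is the idea of good-for-games automata \cite{gfg}.
An auxiliary level variable is combined with exact penalization in \cite{altarovici}, and two alternating registers simulate a discrete map in \cite{branicky}.
Our hard example is a quantitative form of a formula that was shown in \cite{mnp} to have no deterministic timed automaton.
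To our knowledge, the reduction and the characterization below are new.

\medskip
\noindent\textbf{Primary contributions} (all in the setting just described):
\begin{itemize}
\item We reduce every continuous task exactly to one avoid task with one additional integrator (Theorem \ref{thm:one}). For continuous dynamics, its value is therefore given by one canonical PDE (Corollary \ref{cor:pde}).
\item We bound the memory of a task in terms of the dimension and regularity of any reduction to a GRA task, even one with nonlinear additional states steered by both players (Theorem \ref{thm:lower}).
\item We characterize the tasks that have a reduction with H\"older data, and show that two integrators suffice for all of them (Theorem \ref{thm:holder}).
\item We show that, for Lipschitz tasks, both the dimension and the order of the modulus in Theorem \ref{thm:one} are optimal in the worst case (Corollary \ref{cor:sharp}).
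\end{itemize}

\medskip
\noindent\textbf{Content of each section:}
Section \ref{sec:setup} fixes the setting.
Section \ref{sec:lifts} defines our reductions, which we call lifts.
Section \ref{sec:results} states the main results, and Section \ref{sec:examples} applies them to temporal logic.
The longer proofs are in the appendix.

\medskip
\noindent\textbf{Notation:}
We write $|\cdot|$ for the maximum norm of a vector, $\|\cdot\|$ for the corresponding uniform norm of a path, and $a_+=\max\{a,0\}$.
A \emph{modulus} is a continuous, concave, nondecreasing $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$.
A function $\phi$ of a point and a time has modulus $\omega$ if $|\phi(p,t)-\phi(p',t')|\le\omega(|p-p'|+|t-t'|)$, and similarly for functions of a point or a path.
A \emph{H\"older modulus} has the form $C\delta^a$ with $0<a\le1$.
We also use
\[
\lambda(\delta):=\frac1{\log(1+1/\delta)}=\int_0^1\delta^s(1+\delta)^{1-s}\,ds .
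\]
The integral shows that $\lambda$ is a modulus.

\section{Setup and Background}\label{sec:setup}
\subsection{Dynamics and outputs}
We consider systems
\begin{equation}\label{eq:plant}
\dot x=f(x,u,d,t),\qquad y=h(x,t),
\end{equation}
with state $x\in\R^n$, control $u\in\mathcal U$, disturbance $d\in\mathcal D$, and output $y\in\R^m$.
The conditions on $f$ are those of \cite{gra}.

\begin{assumption}\label{ass}
The sets $\mathcal U$ and $\mathcal D$ are compact.
The map $f$ is continuous in $(x,u,d)$ and measurable in $t$.
It has linear growth in $x$ and is locally Lipschitz in $x$, both uniformly in its other arguments.
The map $h:\R^n\times\R\to[-1,1]^m$ is locally Lipschitz.
\end{assumption}

Tasks take place on the time interval $[0,1]$.
Let $\Y$ be the compact convex set of $1$-Lipschitz paths $[0,1]\to[-1,1]^m$.
A \emph{plant} is a system \eqref{eq:plant} satisfying Assumption \ref{ass}, together with a state $x_0$ at time $0$, such that all measurable inputs produce output paths in $\Y$.
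The dimension $m$ is fixed, while $n$ may vary with the plant.

These bounds are a normalization.
Given a finite horizon, a growth constant for $f$, and a bounded set of initial states, all trajectories are uniformly bounded and uniformly Lipschitz.
After rescaling time, we may therefore take $y=x/R$, clipped to the cube, for a large $R$.

\subsection{Tasks and their values}
A \emph{task} is a continuous performance functional $J:\Y\to\R$.
By compactness, every task has a modulus $\omega_J$.
After the rescaling above, the robustness metric \cite{donze} of any signal temporal logic (STL) formula with bounded windows and continuous predicates is a task.

A \emph{strategy} $\sigma$ maps measurable control signals to measurable disturbance signals and is non-anticipative: controls that agree a.e.\ up to some time receive responses that agree a.e.\ up to that time.
The value of $J$ for a plant is
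\[
V[J]:=\inf_\sigma\sup_u J\big(y^{u,\sigma(u)}\big),
\]
where $y^{u,d}$ is the output path under the signals $u$ and $d$.

\subsection{The GRA task}
Let $r<\infty$, $q>-\infty$, and $\ell$ be continuous target, constraint, and terminal functions, with $\ell$ real-valued.
The GRA payoff of a trajectory $p$ on $[t,T]$ is
\begin{align*}
\max\Big\{&\max_{s\in[t,T]}\min\big\{r(p(s),s),\min_{s'\in[t,s]}q(p(s'),s')\big\},\\
&\min\big\{\ell(p(T)),\min_{s\in[t,T]}q(p(s),s)\big\}\Big\}.
\end{align*}
Its $\inf_\sigma\sup_u$, as a function of the initial state and time, is $V_{\rm GRA}$.
When $r=-\infty$ and $\ell=q(\cdot,T)$, the payoff is $\min_s q(p(s),s)$.
This is the \emph{avoid task}, whose value we denote by $V_{\rm A}$.
Data given for times in $[0,1]$ are extended to be constant in time outside that interval.

We use three facts from \cite{gra}.
\begin{itemize}
\item[(F1)] $V_{\rm GRA}$ is continuous and real-valued \cite[Lemma 3]{gra}.
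\item[(F2)] For $S\le T$, the values at times $t\le S$ are unchanged if $(\ell,T)$ is replaced by $(V_{\rm GRA}(\cdot,S),S)$ \cite[Corollary 1]{gra}.
\item[(F3)] If $f$ is continuous, $V_{\rm A}$ is the unique viscosity solution, for times in $(0,T]$, of $-\min\{q-v,\partial_tv+H(x,t,\nabla_xv)\}=0$ with $v(\cdot,T)=q(\cdot,T)$. Here $H(x,t,p)=\max_u\min_d p\cdot f(x,u,d,t)$ \cite[Theorem 3]{gra}.
\end{itemize}

\section{Lifts of a task}\label{sec:lifts}
\subsection{Definition of a lift}
A \emph{memory} of dimension $k$ is a system
\begin{equation}\label{eq:memory}
\dot z=g(y,z,w,e,t),\qquad z\in\R^k,
\end{equation}
driven by the plant's output.
The controller chooses $w$ and the disturbance chooses $e$, each from a compact set.
We require $g$ to satisfy the conditions on $f$ in Assumption \ref{ass}, with $(y,z)$ in place of $x$.

\begin{definition}\label{def:lift}
A \textbf{lift} of $J$ of dimension $k$ consists of a memory \eqref{eq:memory}, a nonempty compact $Z_0\subset\R^k$, and GRA data $r(y,z,t)$, $q(y,z,t)$, $\ell(y,z)$ with $T=1$, such that for \emph{every} plant the combined system \eqref{eq:plant}--\eqref{eq:memory} satisfies
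\begin{equation}\label{eq:lift}
V[J]=\max_{z\in Z_0}V_{\rm GRA}(x_0,z,0).
\end{equation}
Each of $r$ and $q$ is either real-valued or identically infinite.
The lift \textbf{has modulus} $\omega$ if its real-valued data do.
It is an \textbf{avoid lift} if the GRA task is an avoid task, $Z_0=[0,1]^k$, and the memory is the integrator $\dot z=w\in[-1,1]^k$.
\end{definition}

\subsection{Motivation for the definition}
It matters that one lift serves every plant.
If $q$ could depend on the plant, we could simply set it equal to the number $V[J]$.
In Definition \ref{def:lift} the data are built from the task alone, and the game is left to the PDE.

The adversary also matters.
With no disturbance, the controller could announce its whole output path in advance through the digits of $z(0)$.
With a disturbance, the path has to be recorded as it unfolds.
A memory with no inputs of its own cannot record it fully, because no continuous map from an infinite-dimensional convex set of histories into $\R^k$ is injective.
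A controlled memory escapes this obstruction, but the controller must then be kept from altering what it has written.

\subsection{The memory number}
A \emph{past} at $(\bar y,t)$ is the restriction to $[0,t]$ of a path in $\Y$ that equals $\bar y$ at time $t$.
A \emph{future} is such a restriction to $[t,1]$.
A past $\alpha$ and a future $\eta$ at $(\bar y,t)$ concatenate to a path $\alpha\eta\in\Y$.

\begin{definition}
A $(c,\ep)$-\textbf{labeling} at $(\bar y,t)$ assigns a label to each past so that, whenever $\alpha$ and $\alpha'$ have the same label,
\begin{equation}\label{eq:label}
J(\alpha\eta)\ge c\ \Longrightarrow\ J(\alpha'\eta)\ge c-\ep
\end{equation}
for every future $\eta$.
The \textbf{memory number} $M_J(\ep)$ is the least $M$ such that, for all $c\in\R$ and all $(\bar y,t)$, there is a $(c,\ep)$-labeling with at most $M$ labels.
\end{definition}

This is an approximate Myhill--Nerode index, and it is finite for $\ep>0$ by compactness.
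Up to rounding, $\log_2M_J(\ep)$ is the number of bits that an observer of the past must send to an observer of the future to distinguish $J\ge c$ from $J<c-\ep$.
In other words, it is a one-way communication complexity \cite{kn}.

\section{Existence and regularity of lifts}\label{sec:results}
\subsection{One integrator suffices}

\begin{theorem}[Universality of the avoid task]\label{thm:one}
Let $J:\Y\to\R$ have modulus $\omega_J$.
There is a function $q:\R^{m+1}\times[0,1]\to\R$ with modulus $600\,\omega_J(m\lambda(\delta))$ such that:
\begin{itemize}
\item[(i)] for all $y\in\Y$ and all $1$-Lipschitz $z:[0,1]\to\R$,
\[
\min_{t\in[0,1]}q(y(t),z(t),t)\le J(y);
\]
\item[(ii)] for every plant, augmented by $\dot z=w\in[-1,1]$,
\[
V[J]=\max_{z\in[0,1]}V_{\rm A}(x_0,z,0).
\]
\end{itemize}
In particular, $J$ has an avoid lift of dimension one.
\end{theorem}
\begin{proof}
See Sections \ref{app:rec} and \ref{app:one} of the appendix.
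\end{proof}

By (i), any controller or safety filter that keeps $q\ge c$ achieves $J\ge c$.
By (ii), nothing is lost by working with this safety problem in place of the original task.

The idea of the proof is as follows.
The controller tests the output against moving thresholds at every dyadic time scale, and writes each outcome into $z$ as a digit.
On a line, a large digit that is just starting to be written sweeps $z$ across positions that encode other values of the small digits.
At such a crossing the controller could exchange one history for another.
We prevent this by tilting each test: the contribution of the smaller digits is added, with a large weight, to the measured output.
A history that writes $1$ then either lies above one that writes $0$, or has an output so much larger that the two outputs cannot meet during the crossing.

\begin{corollary}[One PDE]\label{cor:pde}
Let $J$ be a task and $q$ be given by Theorem \ref{thm:one}.
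For a plant with continuous $f$, put $\bar q(x,z,t)=q(h(x,t),z,t)$.
The problem
\[
\begin{cases}
-\min\big\{\bar q-v,\ \partial_tv+H(x,t,\nabla_xv)+|\partial_zv|\big\}=0,\\
v(\cdot,\cdot,1)=\bar q(\cdot,\cdot,1)
\end{cases}
\]
has a unique viscosity solution on $\R^{n+1}\times(0,1]$.
It extends continuously to $t=0$, and $V[J]=\max_{z\in[0,1]}v(x_0,z,0)$.
\end{corollary}
\begin{proof}
The integrator adds $|\partial_zv|$ to the Hamiltonian.
Apply (F1), (F3), and Theorem \ref{thm:one}(ii).
\end{proof}

In \cite{gra}, the terminal function is the interface through which a downstream task enters a GRA problem.
With one integrator, an entire task can enter in this way.

\begin{corollary}[One constraint for all Lipschitz tasks]\label{cor:tube}
There is a continuous $q_*$, depending only on $m$, with the following property.
Every $1$-Lipschitz $J:\Y\to[0,1]$ has a lift with memory $\dot z=w\in[-1,1]$, $Z_0=[0,1]$, $r=-\infty$, constraint function $q_*$, and a terminal function that depends on $J$.
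\end{corollary}
\begin{proof}
See Section \ref{app:one} of the appendix.
\end{proof}

\subsection{A limit on every lift}
The next theorem applies to all lifts, including those with nonlinear memories steered by both players.

\begin{theorem}[Memory bound]\label{thm:lower}
Suppose a task $J$ has a lift of dimension $k$ with modulus $\omega$.
Then there is a constant $C$ such that $J$ has modulus $\omega(C\delta)$, and
\[
M_J(\ep)\le C\delta^{-k}\quad\text{whenever }0<\delta\le1\text{ and }\omega(\delta)<\ep .
\]
If $J$ has any lift of dimension zero, then $M_J\le3$.
\end{theorem}
\begin{proof}
We test the lift on plants that follow a given past and then let one player select the future.
This yields one memory state that summarizes the past at a given level.
The details are in Section \ref{app:lower} of the appendix.
\end{proof}

\subsection{Characterization of tasks with H\"older lifts}
For H\"older data, the necessary conditions in Theorem \ref{thm:lower} are also sufficient.

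\begin{theorem}[H\"older lifts]\label{thm:holder}
For a task $J:\Y\to\R$, the following are equivalent.
\begin{itemize}
\item[(i)] $J$ has a lift of some finite dimension with a H\"older modulus.
\item[(ii)] $J$ has an avoid lift of dimension two with a H\"older modulus.
\item[(iii)] $J$ is H\"older continuous, and there are $C,P$ with $M_J(\ep)\le C\ep^{-P}$ for all $\ep\in(0,1]$.
\end{itemize}
\end{theorem}
\begin{proof}
Clearly (ii) implies (i).
If (i) holds, Theorem \ref{thm:lower} applies with $\delta$ a small multiple of a power of $\ep$, and gives (iii).
That (iii) implies (ii) is proved in Section \ref{app:holder} of the appendix.
\end{proof}

Condition (iii) involves no game and no dynamics.
It is checked separately at each time and each level, and the labelings at different times need not be compatible.

\section{Examples}\label{sec:examples}
\subsection{Example 1: nested untimed formulas}
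Consider a formula built from Lipschitz predicates of $(y,t)$ with negation, conjunction, disjunction, and the until operator over the remaining horizon.
The robustness of until is
\[
\rho_{\psi\mathsf U\chi}(s)=\max_{s'\in[s,1]}\min\big\{\rho_\chi(s'),\min_{[s,s']}\rho_\psi\big\}.
\]
Let $J$ be the robustness of the formula at time $0$, which is Lipschitz on $\Y$.
This class includes sequential reach-avoid tasks with Lipschitz data and no monotonicity condition.

Push negations onto the predicates, using the dual of until, and let $L$ be the resulting number of subformulas.
Fix $c$ and $(\bar y,t)$.
A future determines $L$ bits, which say whether each subformula has robustness at least $c$ at time $t$.
For $s\le t$,
\begin{align*}
\rho_{\psi\mathsf U\chi}(s)=\max\Big\{&\max_{s'\in[s,t]}\min\big\{\rho_\chi(s'),\min_{[s,s']}\rho_\psi\big\},\\
&\min\big\{\rho_{\psi\mathsf U\chi}(t),\min_{[s,t]}\rho_\psi\big\}\Big\},
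\end{align*}
and the dual operator satisfies the dual identity.
All extrema are attained.
By induction, each set $\{s\le t:\rho_\psi(s)\ge c\}$ is determined by the past and the $L$ bits.

Label a past by the resulting Boolean function from realizable bit vectors to the truth value of $J\ge c$.
This gives $M_J(\ep)\le2^{2^L}$ for all $\ep$.
By Theorem \ref{thm:holder}, every such formula has a H\"older avoid lift with two integrators.

\subsection{Example 2: response within a time window}
Let $m=2$, with $y_1$ a request and $y_2$ a response.
For a delay $\theta\in[0,\frac13]$, the STL formula
\[
\mathsf G_{[0,1/3]}\big(y_1>0\Rightarrow\mathsf F_{[\theta,\theta+1/3]}\,y_2>0\big)
\]
has the $1$-Lipschitz robustness
\[
J_\theta(y)=\min_{s\in[0,1/3]}\max\Big\{-y_1(s),\max_{[s+\theta,\,s+\theta+1/3]}y_2\Big\}.
\]

\begin{corollary}[Sharpness]\label{cor:sharp}
The task $J_0$ has an avoid lift of dimension two with a H\"older modulus.
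For $0<\theta\le\frac13$, the task $J_\theta$ has no lift of dimension zero, and if it has a lift of any dimension with modulus $\omega$, then $\omega\ge c_0\lambda$ on $(0,1]$ for some $c_0>0$.
\end{corollary}
\begin{proof}
First let $\theta=0$, and fix $c$, $\ep$, and $(\bar y,t)$.
Call $s\le\min\{t,\frac13\}$ \emph{pending} for a past $\alpha$ if $-\alpha_1(s)<c$ and $\alpha_2<c$ on $[s,\min\{t,s+\frac13\}]$.
Give one label to the pasts with a pending $s\le t-\frac13$.
These have $J_0<c$ for every future.
Give another label to the pasts with no pending time.
Label every other past by $\lfloor s_*/\ep\rfloor$, where $s_*$ is the infimum of its pending times.

Let $\alpha,\alpha'$ share a label, with $J_0(\alpha\eta)\ge c$.
In $J_0(\alpha'\eta)$, only the terms for times $s$ pending for $\alpha'$ can be below $c$.
For such an $s$, some $s'<s+\ep$ is pending for $\alpha$, so $\eta_2\ge c$ somewhere in $[t,s'+\frac13]$.
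Since $s\le t<s+\frac13$, the window $[s,s+\frac13]$ contains a point where $\eta_2\ge c-\ep$.
Thus \eqref{eq:label} holds, $M_{J_0}(\ep)\le3+1/\ep$, and Theorem \ref{thm:holder} applies.

Now let $\theta>0$.
Put $a=2\ep$, $N=\lfloor\theta/(2a)\rfloor$, and $s_j=(2j-1)a$ for $1\le j\le N$.
For $S\subseteq\{1,\dots,N\}$, define pasts and futures at $(0,\theta)$ by
\begin{align*}
\alpha^S(s)&=\Big(\textstyle\sum_{j\in S}(a-|s-s_j|)_+,\ 0\Big),\\
\eta^j(s)&=\Big(0,\ -\big(a-\dist(s,[s_j+\theta,s_j+\theta+\tfrac13])\big)_+\Big).
\end{align*}
The maximum of $\eta^j_2$ over $[s+\theta,s+\theta+\frac13]$ is $-(a-|s-s_j|)_+$.
Hence $J_\theta(\alpha^S\eta^j)\le-a$ if $j\in S$, and $J_\theta(\alpha^S\eta^j)\ge0$ otherwise.
A $(0,\ep)$-labeling must therefore separate all the $\alpha^S$, so
\[
M_{J_\theta}(\ep)\ge2^{\lfloor\theta/(4\ep)\rfloor}.
\]
Theorem \ref{thm:lower} now excludes $k=0$.
For any $k$, it gives $\theta/(4\ep)\le C'\log(1+1/\delta)$ whenever $\delta\le1$ and $\ep>\omega(\delta)$.
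Let $\ep$ decrease to $\omega(\delta)$.
\end{proof}

Thus any positive delay changes the best possible regularity from H\"older to logarithmic.
Theorem \ref{thm:one} attains the logarithmic modulus with a single state.

\section{Scope and Limitations}
Theorem \ref{thm:one} is an exact representation, and it does not make every task cheap to solve.
For a Lipschitz task, its modulus only guarantees that a grid of spacing $\exp(-O(m/\ep))$ resolves $q$ to accuracy $\ep$.
Corollary \ref{cor:sharp} shows that this exponential dependence on $1/\ep$ cannot be removed from the modulus of a lift.
The exponent in Theorem \ref{thm:holder} has not been optimized, and we have not determined whether one integrator could replace the two used there.

We treat a fixed starting time, a finite horizon, and fixed bounds on the output.
The lower bounds use the requirement that a lift work for every plant, including plants with states that the task does not observe.
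They do not restrict reductions designed for one particular system.

\section{Conclusion}
For outputs of bounded size and speed, every continuous finite-horizon task is an avoid task in one more dimension, even against an adversary.
No further primitive is needed to express such tasks exactly in HJR.
What distinguishes them is the regularity of the resulting data.
H\"older data are available exactly for the H\"older tasks with polynomial memory number, and two integrators then suffice.

\appendix
\subsection{From recorders to avoid lifts}\label{app:rec}
Constant tasks are lifted by a constant $q$.
For any other task, we subtract $\min J$ and divide by $\omega_J(2)$, and undo this change on $q$ at the end.
In both constructions we may thus assume
\begin{equation}\label{eq:norm}
0\le J\le1\le\omega_J(2).
\end{equation}
By concavity, $s\le2\omega_J(s)$ for $0\le s\le2$.

A \emph{record} is a triple $b=(\gamma_b,z_b,c_b)$ consisting of a path $\gamma_b\in\Y$, a $1$-Lipschitz $z_b:[0,1]\to[0,1]^k$, and a level $0\le c_b\le J(\gamma_b)$.
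We write $p_b=(\gamma_b,z_b)$.

A \emph{writer} maps each $y\in\Y$ to a $1$-Lipschitz path $z[y]$ in $[0,1]^k$, in such a way that, for some $N$ and all $0\le j<N$, the restriction of $z[y]$ to $[0,\frac{j+1}N]$ depends only on the restriction of $y$ to $[0,\frac jN]$.

\begin{definition}
A nonempty set $\HH$ of records is a \textbf{recorder} with modulus $\omega$ if the following hold for every $\delta>0$.
\begin{itemize}
\item[(R1)] Let $y\in\Y$, let $z$ be $1$-Lipschitz, and let $b_t\in\HH$ satisfy
\begin{equation}\label{eq:shadow}
|(y(t),z(t))-p_{b_t}(t)|\le\delta\quad\text{for all }t\in[0,1].
\end{equation}
Then $J(y)\ge c_{b_t}-\omega(\delta)$ for all $t$.
\item[(R2)] For each $c\in[0,1]$ there is a writer such that, whenever $J(y)\ge c$, some $b\in\HH$ has $c_b\ge c-\delta$ and $\|(y,z[y])-p_b\|\le\delta$.
\end{itemize}
\end{definition}

The records $b_t$ in (R1) may vary arbitrarily with $t$.
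However, since all paths are $1$-Lipschitz, \eqref{eq:shadow} gives
\begin{equation}\label{eq:near}
|p_{b_t}(t)-p_{b_{t'}}(t)|\le2\delta+2|t-t'| .
\end{equation}

\begin{lemma}\label{lem:rec}
If $\HH$ is a recorder with modulus $\omega$, then
\begin{equation}\label{eq:q}
q(p,t):=\sup_{b\in\HH}\big[c_b-\omega(|p-p_b(t)|)\big]
\end{equation}
defines an avoid lift of $J$ with modulus $\omega$.
Moreover, $\min_tq(y(t),z(t),t)\le J(y)$ for all $y\in\Y$ and all $1$-Lipschitz $z$.
\end{lemma}
\begin{proof}
The function $q$ is finite.
It has modulus $\omega$ because $\omega$ is subadditive and each $p_b$ is $1$-Lipschitz.

($\le$) Let $v=\min_tq(y(t),z(t),t)$ and $a>0$.
For each $t$, choose $b_t$ with $c_{b_t}-\omega(\delta_t)\ge v-a$, where $\delta_t=|(y(t),z(t))-p_{b_t}(t)|$.
The number $\bar\delta=\sup_t\delta_t$ is finite.
By (R1),
\[
J(y)\ge v-a+\omega(\delta_t)-\omega(\bar\delta+a)\quad\text{for all }t.
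\]
Taking the supremum over $t$ and letting $a\to0$ gives $J(y)\ge v$.
A strategy for the plant is also a strategy for the combined system that ignores $w$.
Hence $V_{\rm A}(x_0,z,0)\le V[J]$ for all $z$.

($\ge$) Take $c=0$ or $0<c<V[J]$, so that against every strategy some control achieves $J\ge c$.
Fix $\delta>0$ and a writer from (R2).
Its initial point $z_0$ is determined by $y(0)=h(x_0,0)$.
Let $\hat\sigma$ be a strategy for the combined system.

Given $u$, define $w[u]$ one interval at a time, with $w[u]=0$ outside $(0,1]$.
Once it is known up to time $j/N$, non-anticipativity determines the disturbance, and hence $y$, up to that time.
On $(\frac jN,\frac{j+1}N]$, let $w[u]$ be the derivative of $z[y]$.
The map $u\mapsto w[u]$ is non-anticipative, so $u\mapsto\hat\sigma(u,w[u])$ is a strategy for the plant.

Choose $u$ that achieves $J(y)\ge c$ against this strategy.
Under $(u,w[u])$ the memory follows $z[y]$ from $z_0$, and (R2) gives $q\ge c-\delta-\omega(\delta)$ along the trajectory.
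Thus $V_{\rm A}(x_0,z_0,0)\ge c-\delta-\omega(\delta)$.
Since $c$ and $\delta$ were arbitrary, the supremum over $z_0\in[0,1]^k$ is at least $V[J]$.
It is attained by (F1).
\end{proof}

\subsection{Proofs of Theorem \ref{thm:one} and Corollary \ref{cor:tube}}\label{app:one}

\begin{proof}[Proof of Theorem \ref{thm:one}]
By Lemma \ref{lem:rec}, it suffices to construct a recorder with $k=1$ and $\omega(\delta)=600\,\omega_J(m\lambda(\delta))$.

(Step 1: digits.)
For $\nu\ge1$, let $\tau_\nu=2^{-\nu}$.
Block $\nu$ consists of $m+1$ \emph{initial digits} $(\nu,a)$, $0\le a\le m$, followed by $m2^\nu$ \emph{test digits} $(\nu,j,a)$, $0\le j<2^\nu$, $1\le a\le m$, listed in order of increasing $j$.
Number all digits $i=1,2,\dots$, block after block.
The first $K$ blocks contain $I_K\le4m2^K$ digits.

For a digit $i$ in block $\nu$, set $t_i=-1$ if it is initial and $t_i=j\tau_\nu$ if it is the test $(\nu,j,a)$.
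Define its height, speed, and ramp by
\[
\mu_i=16^{-i},\quad v_i=\frac{\mu_i}{\tau_\nu},\quad
\phi_i(t)=\min\Big\{1,\frac{(t-t_i)_+}{\tau_\nu}\Big\}.
\]
Then $v_1=1/8$ and $v_{i+1}\le v_i/8$, so
\begin{equation}\label{eq:tails}
\textstyle\sum_{l>i}\mu_l=\mu_i/15,\qquad\sum_{l>i}v_l\le v_i/7 .
\end{equation}
For $\beta\in\{0,1\}^\N$, let
\[
z_\beta=\sum_l\beta_l\mu_l\phi_l,\qquad z_\beta^{>i}=\sum_{l>i}\beta_l\mu_l\phi_l .
\]
The path $z_\beta$ is $1$-Lipschitz with values in $[0,1]$.
Define the level $c(\beta)=\sum_\nu\beta_{\nu,0}\tau_\nu$ and, for $1\le a\le m$, the thresholds
\begin{align*}
\theta_{\nu,0,a}&=-1+2\textstyle\sum_{\nu'\le\nu}\beta_{\nu',a}\tau_{\nu'},\\
\theta_{\nu,j+1,a}&=\theta_{\nu,j,a}+(2\beta_{\nu,j,a}-1)\tau_\nu .
\end{align*}
The threshold $\theta_{\nu,j,a}$ depends only on digits $l\le I_\nu$ with $t_l\le(j-1)\tau_\nu$.
For $j<2^\nu$, all of these are listed before $(\nu,j,a)$.

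(Step 2: records.)
A pair $(\gamma,\beta)\in\Y\times\{0,1\}^\N$ \emph{passes} the test $i=(\nu,j,a)$ if
\begin{equation}\label{eq:test}
(2\beta_i-1)\Big(\gamma_a(t_i)+\frac8{v_i}z_\beta^{>i}(t_i)-\theta_{\nu,j,a}\Big)\ge0 .
\end{equation}
Let $\CC_K$ be the set of pairs that pass all tests $i\le I_K$ and satisfy
\begin{equation}\label{eq:init}
\gamma_a(0)=-1+2\textstyle\sum_\nu\beta_{\nu,a}\tau_\nu\quad(1\le a\le m)
\end{equation}
and $c(\beta)\le J(\gamma)$.
These conditions are closed in the product topology, so the $\CC_K$ are compact and decreasing.
Put $\CC=\bigcap_K\CC_K$, and let $\HH$ be the image of $\CC$ under the continuous map $(\gamma,\beta)\mapsto(\gamma,z_\beta,c(\beta))$.

For $(\gamma,\beta)\in\CC$, the thresholds track the path:
\begin{equation}\label{eq:track}
|\gamma_a(j\tau_\nu)-\theta_{\nu,j,a}|\le3\tau_\nu,\qquad0\le j\le2^\nu .
\end{equation}
To see this, let $E_j=\gamma_a(j\tau_\nu)-\theta_{\nu,j,a}$, so that $E_0\in[0,2\tau_\nu]$.
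By \eqref{eq:tails}, the middle term in \eqref{eq:test} lies in $[0,\tau_\nu]$.
If $\beta_i=1$, then $E_j\ge-\tau_\nu$ and $E_{j+1}\in[E_j-2\tau_\nu,E_j]$.
If $\beta_i=0$, then $E_j\le0$ and $E_{j+1}\in[E_j,E_j+2\tau_\nu]$.
Induction gives \eqref{eq:track}.

(Step 3: property (R2).)
Fix $c$ and $K$.
Given $y$, choose the initial digits, as a function of $c$ and $y(0)$, so that $c(\beta)=c$ and \eqref{eq:init} holds with $\gamma=y$.
Set the test digits beyond $I_K$ to zero.
Choose the other test digits in order of increasing $t_i$, setting $\beta_i=1$ exactly when the second factor in \eqref{eq:test} is nonnegative.
That factor involves only $y(t_i)$ and digits with $t_l<t_i$.
Hence $z[y]:=z_\beta$ is a writer with $N=2^K$.

If $J(y)\ge c$, then $(y,\beta)\in\CC_K$.
Taking $c=0$ shows that each $\CC_K$, and therefore $\CC$, is nonempty.
By compactness, the image of $\CC_K$ lies within $\delta$ of $\HH$ for large $K$.
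This proves (R2).

(Step 4: records with different histories do not meet.)
Let $(\gamma,\beta),(\gamma',\beta')\in\CC$, and put
\[
D(t)=|(\gamma(t),z_\beta(t))-(\gamma'(t),z_{\beta'}(t))| .
\]
We claim that if $i$ is the least index with $t_i<t$ and $\beta_i\ne\beta_i'$, then
\begin{equation}\label{eq:sep}
D(t)\ge\tfrac12\mu_i\phi_i(t).
\end{equation}
Assume $\beta_i=1$ and $\beta'_i=0$, and let $\Delta=z_\beta-z_{\beta'}$.
Digits listed before $i$ contribute nothing to $\Delta$ on $[0,t]$.
If $\phi_i(t)=1$, then $\Delta(t)\ge\frac{14}{15}\mu_i$ by \eqref{eq:tails}.

Otherwise $i$ is a test $(\nu,j,a)$ and $\mu_i\phi_i(t)=v_is$, where $s=t-t_i$.
By Step 1, the two pairs have the same threshold in this test.
Comparing their inequalities \eqref{eq:test} gives
\[
\frac8{v_i}\Delta(t_i)\ge\gamma_a'(t_i)-\gamma_a(t_i)\ge-D(t)-2s .
\]
By \eqref{eq:tails}, $\dot\Delta\ge\frac67v_i$ a.e.\ on $[t_i,t]$.
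Therefore
\[
D(t)\ge\Delta(t)\ge\Big(\frac67-\frac14\Big)v_is-\frac{v_i}8D(t).
\]
Since $v_i\le1/8$, this implies \eqref{eq:sep}.

(Step 5: uniform separation.)
Let $\delta_K=2^{-40m2^K}$.
We claim that $D(t)>3\delta_K$ if $\beta_i\ne\beta_i'$ for some $i\le I_K$ with $t_i\le t-\tau_K$.

Let $\mu=16^{-I_K}$, and let $\bar t$ be the largest multiple of $\tau_K$ not exceeding $t$.
Then $t_i<\bar t$, so \eqref{eq:sep} applies at both $t$ and $\bar t$, each time with an index at most $I_K$.
All $t_l$ with $l\le I_K$ are multiples of $\tau_K$.
It follows that
\[
D(t)\ge\tfrac12\mu(t-\bar t),\qquad D(\bar t)\ge\tfrac12\mu\tau_K .
\]
As $D$ is $2$-Lipschitz,
\[
\tfrac12\mu\tau_K\le D(t)+2(t-\bar t)\le5D(t)/\mu .
\]
Thus $D(t)\ge\mu^2\tau_K/10\ge2^{-32m2^K-K}/10>3\delta_K$.

(Step 6: property (R1).)
Suppose \eqref{eq:shadow} holds with $\delta\le\delta_K$, $K\ge1$, and choose a pair in $\CC$ representing each $b_t$.
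By \eqref{eq:near} and Step 5, if $t\le t'\le t+\delta_K/2$, then $b_t$ and $b_{t'}$ agree on all digits $i\le I_K$ with $t_i\le t-\tau_K$.
This set of digits grows with $t$.
After finitely many steps, we find that $b_t$ and $b_1$ agree on it.

In particular, they agree on the initial digits of the first $K$ blocks, so $|c_{b_t}-c_{b_1}|\le\tau_K$.
For $t=j\tau_K$ they also share the thresholds $\theta_{K,j,a}$.
By \eqref{eq:track}, $|y(t)-\gamma_{b_1}(t)|\le\delta+6\tau_K\le7\tau_K$ at these times.
Hence $\|y-\gamma_{b_1}\|\le8\tau_K$, and for all $t$,
\begin{equation}\label{eq:loss}
J(y)\ge c_{b_1}-\omega_J(8\tau_K)\ge c_{b_t}-10\,\omega_J(\tau_K).
\end{equation}

For any $K\ge0$, the inequality $\delta>\delta_{K+1}$ implies $\log(1+1/\delta)\le60m2^K$, that is, $2^{-K}\le60m\lambda(\delta)$.
If $\delta_{K+1}<\delta\le\delta_K$ with $K\ge1$, then \eqref{eq:loss} and concavity give (R1).
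If $\delta>\delta_1$, then $\omega(\delta)\ge600\,\omega_J(1/60)\ge1$, and (R1) follows from \eqref{eq:norm}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tube}]
Use $\omega_J(s)=s$ in the construction above.
Let $\HH$ and $q$ belong to $J$, and let $\HH_*\supseteq\HH$ and $q_*\ge q$ be obtained by applying the same construction to the constant task $1$.
Set $\ell=q(\cdot,1)$.
The payoff $\min\{\ell,\min_tq_*\}$ is at least $\min_tq$.

It is also at most $J(y)$.
Indeed, repeat the ($\le$) part of Lemma \ref{lem:rec}, choosing $b_t\in\HH_*$ for $t<1$ and $b_1\in\HH$.
The conclusion of (R1) still holds, because Step 6 uses $c_b\le J(\gamma_b)$ only for $b=b_1$.
These two bounds and Theorem \ref{thm:one}(ii) give \eqref{eq:lift}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Fix a lift.
Let $\ZZ$ be a closed cube containing all memory states reachable from $Z_0$ during $[0,1]$ under output paths in $\Y$.

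When the output path is prescribed, the memory plays a GRA game by itself.
For a future $\eta$ at $(\bar y,t)$, let $W(z,\eta)$ be the value of this game on $[t,1]$ from $z$.
It is continuous in $z$ by (F1).
By Gr\"onwall's inequality, there is a $\Lambda\ge1$, independent of $t$, such that
\begin{equation}\label{eq:gronwall}
|W(z,\eta)-W(z',\eta')|\le\omega\big(\Lambda(|z-z'|+\|\eta-\eta'\|)\big)
\end{equation}
for $z,z'\in\ZZ$ and all futures $\eta,\eta'$ on $[t,1]$.
Here $\omega$ need only be a modulus of the data on a fixed compact set, so every lift satisfies \eqref{eq:gronwall} for some $\omega$.

For a past $\alpha$ and a continuous $\phi:\R^k\to\R$, consider the memory's game on $[0,t]$ with output $\alpha$, data $r$ and $q$, and terminal function $\phi$.
Let $G_\alpha[\phi]$ be its value at time $0$, maximized over $Z_0$.
This number depends only on $\phi|_\ZZ$, and it is monotone and $1$-Lipschitz in $\phi|_\ZZ$ for the uniform norm.
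Below we use that inputs with no effect on the payoff can be removed from a game without changing its value.

\begin{lemma}\label{lem:select}
Let $0<t<1$, let $\alpha$ be a past at $(\bar y,t)$, and let $\eta_0,\dots,\eta_L$ be futures there. Then
\begin{align}
G_\alpha\big[\min_iW(\cdot,\eta_i)\big]&\ge\min_iJ(\alpha\eta_i),\label{eq:selmin}\\
G_\alpha\big[\max_iW(\cdot,\eta_i)\big]&\le\max_iJ(\alpha\eta_i).\label{eq:selmax}
\end{align}
\end{lemma}
\begin{proof}
Take $0<\kappa<(1-t)/2$ and delay the futures by setting $\eta_i^\kappa(s)=\eta_i(\max\{t,s-2\kappa\})$.
For $\zeta\in\R$, let $\Gamma(\zeta,\cdot)\in\Y$ equal $\alpha\eta_i^\kappa$ at $\zeta=i$, be affine in $\zeta$ between consecutive integers, and be constant in $\zeta$ on $(-\infty,0]$ and on $[L,\infty)$.

Consider the system with $x_0=0\in\R^2$, $d\in[0,L]$, $u\in[-1,1]$, and
\begin{gather*}
\dot x_1=\frac d\kappa\mathbf 1_{[t,t+\kappa]}(s),\qquad
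\dot x_2=\frac u\kappa\mathbf 1_{(t+\kappa,t+2\kappa]}(s),\\
h(x,s)=\Gamma\big(x_1+x_2\dist(x_1,\Z),\,s\big).
\end{gather*}
Up to time $t+2\kappa$, the function $\Gamma$ does not depend on $\zeta$, and afterward $x$ is constant.
Every output path is therefore of the form $\Gamma(\zeta,\cdot)$, so this is a plant.

Against any strategy, the controller can wait until $x_1$ is fixed and then play $u=1$ or $u=-1$ to make $\zeta$ an integer.
Thus $V[J]\ge\min_iJ(\alpha\eta_i^\kappa)$.
On the other hand, $d\equiv i$ forces the output $\eta_i^\kappa$ whatever $u$ is.
Hence $V_{\rm GRA}(0,z,t)\le\min_iW(z,\eta_i^\kappa)$.
On $[0,t]$ the plant rests at $0$ with output $\alpha$.
By \eqref{eq:lift} and (F2),
\[
\min_iJ(\alpha\eta_i^\kappa)\le V[J]\le G_\alpha\big[\min_iW(\cdot,\eta_i^\kappa)\big].
\]
Letting $\kappa\to0$ and using \eqref{eq:gronwall} gives \eqref{eq:selmin}.

For \eqref{eq:selmax}, exchange the roles of $u$ and $d$ in the plant.
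The disturbance can now round $\zeta$ non-anticipatively, so $V[J]\le\max_iJ(\alpha\eta_i^\kappa)$.
The control $u\equiv i$ forces the output $\eta_i^\kappa$, so $V_{\rm GRA}(0,z,t)\ge\max_iW(z,\eta_i^\kappa)$.
We conclude in the same way.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The plant with $h(x,s)=\gamma(s)$ gives $J(\gamma)=\max_{z\in Z_0}W(z,\gamma)$.
By \eqref{eq:gronwall}, $J$ has modulus $\omega(\Lambda\delta)$.

Fix $c$, $\ep$, and $(\bar y,t)$.
For $t=0$ there is one past, and for $t=1$ there is one future, so two labels suffice in these cases.
Let $0<t<1$, and for each past put
\[
A_\alpha=\{\eta:J(\alpha\eta)\ge c\},\quad B_\alpha=\{\eta:J(\alpha\eta)<c-\ep\}.
\]
We claim that if both sets are nonempty, then some $z_\alpha\in\ZZ$ satisfies
\begin{equation}\label{eq:summary}
W(z_\alpha,\cdot)\ge c\text{ on }A_\alpha,\quad W(z_\alpha,\cdot)\le c-\ep\text{ on }B_\alpha .
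\end{equation}

Suppose not.
By compactness of $\ZZ$, these conditions are already inconsistent for some finite nonempty $A\subseteq A_\alpha$ and $B\subseteq B_\alpha$.
Let $\phi=\min_{\eta\in A}W(\cdot,\eta)$ and $\psi=\max_{\eta\in B}W(\cdot,\eta)$.
By compactness again, there is an $a\in(0,\ep/2]$ such that, on $\ZZ$,
\[
\phi(z)>c-a\ \Longrightarrow\ \psi(z)\ge c-\ep+a .
\]
Take a memory trajectory from $Z_0$ whose GRA payoff on $[0,t]$, with terminal function $\phi$, exceeds $c-a$.
Since $c-a\ge c-\ep+a$, its payoff with terminal function $\psi$ is at least $c-\ep+a$.
Now \eqref{eq:selmin} gives $G_\alpha[\phi]\ge c$.
So from some state in $Z_0$, the controller can produce such a trajectory against every strategy.
Thus $G_\alpha[\psi]\ge c-\ep+a$, contradicting \eqref{eq:selmax}.

Let $\omega(\delta)<\ep$, and partition $\ZZ$ into at most $C'\delta^{-k}$ cells of diameter at most $\delta/\Lambda$.
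Give one label to the pasts with $A_\alpha=\emptyset$, and another to the remaining pasts with $B_\alpha=\emptyset$.
Both classes satisfy \eqref{eq:label}.
Label every other past by the cell containing $z_\alpha$.
If two pasts with the same cell violated \eqref{eq:label}, there would be an $\eta\in A_\alpha\cap B_{\alpha'}$.
Then \eqref{eq:summary} and \eqref{eq:gronwall} would give
\[
\ep\le W(z_\alpha,\eta)-W(z_{\alpha'},\eta)\le\omega(\delta),
\]
a contradiction.
Hence $M_J(\ep)\le2+C'\delta^{-k}$.
If $k=0$, then $\ZZ$ is a point and three labels suffice.
\end{proof}

\subsection{Proof of Theorem \ref{thm:holder}}\label{app:holder}
\begin{proof}[Proof that (iii) implies (ii)]
Assume \eqref{eq:norm}, with $\omega_J$ a H\"older modulus.
We construct a recorder with $k=2$ and a H\"older modulus, and then apply Lemma \ref{lem:rec}.
In this proof the scales are $N_\nu=3^{2^\nu}$ and $\tau_\nu=1/N_\nu$, for $\nu\ge1$.

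(Step 1: summaries.)
Fix a scale, and write $N=N_\nu$ and $\tau=\tau_\nu$.
Given $\gamma\in\Y$ and $c\in[0,1]$, let $\hat c=\lfloor Nc\rfloor/N$.
Let $\hat\gamma$ be the polygon with vertices $\hat\gamma(j\tau)=\lfloor N\gamma(j\tau)\rfloor/N$, rounded coordinatewise.
Then $\hat\gamma\in\Y$ and $\|\hat\gamma-\gamma\|\le2\tau$.
Define the increasing levels
\[
c_j=\hat c-\omega_J(2\tau)-(N-j)\tau^2,\qquad0\le j\le N .
\]
For each $\hat c$, each $j$, and each possible vertex $\bar y$, fix a $(c_j,\tau^2)$-labeling at $(\bar y,j\tau)$ with at most $M_J(\tau^2)$ labels.
The $j$th \emph{summary} of $(\gamma,c)$ is
\[
s_{\nu,j}=\big(\hat c,\ \hat\gamma(j\tau),\ \text{the label of }\hat\gamma|_{[0,j\tau]}\big).
\]
It depends only on $c$ and $\gamma|_{[0,j\tau]}$.
We identify summaries with integers in $\{1,\dots,S_\nu\}$, where
\[
S_\nu=(N+1)(2N+1)^mM_J(\tau^2),
\]
and we put $s_{\nu,-1}=s_{\nu,0}$.

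(Step 2: records and property (R2).)
Let $v_0=1$ and $v_\nu=v_{\nu-1}/(4S_\nu)$, so that
\begin{equation}\label{eq:tails2}
\textstyle\sum_{l>\nu}v_lS_l\le v_\nu/3\qquad(\nu\ge0).
\end{equation}
The memory $z=(z^0,z^1)$ stores even and odd summaries separately:
\[
z^\iota(t)=\sum_{\nu\ge1}v_\nu\!\!\sum_{\substack{-1\le j<N_\nu\\ j\equiv\iota\ (\mathrm{mod}\ 2)}}\!\!s_{\nu,j}\,\big(\tau_\nu-|t-(j+1)\tau_\nu|\big)_+ .
\]
For fixed $\nu$ and $\iota$, at most one of these tents is positive at any $t\in[0,1]$, and their sum is
\[
d^\iota_\nu(t)=\dist\big(t,(\iota+2\Z)\tau_\nu\big).
\]
Since $\tau_\nu/\tau_{\nu+1}=N_\nu$ is odd, $(\iota+2\Z)\tau_\nu\subset(\iota+2\Z)\tau_{\nu+1}$. Hence
\begin{equation}\label{eq:nest}
d^\iota_{\nu+1}\le d^\iota_\nu .
\end{equation}
By \eqref{eq:tails2}, $z$ is $1$-Lipschitz with values in $[0,1]^2$.
Let $\HH$ consist of these triples $(\gamma,z,c)$ with $c\le J(\gamma)$.

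Each summary is known when its tent begins, or at time $0$ when $j=-1$.
Keeping only the scales $\nu\le K$ therefore gives a writer with $N=N_K$.
Its error is at most $v_K/3$, which proves (R2).

(Step 3: separation.)
Fix $K$, write $N=N_K$ and $\tau=\tau_K$, and let $\delta_K=v_K\tau/10$.
For $-1\le j<N$, let
\[
T_j=\{t\in[0,1]:|t-(j+1)\tau|\le\tau/2\}.
\]
These intervals cover $[0,1]$, and consecutive ones share an endpoint.

Suppose two records differ in $s_{K,j}$, and let $t\in T_j$ and $\iota\equiv j\pmod 2$.
By \eqref{eq:nest}, $d^\iota_\nu(t)\ge\tau/2$ for all $\nu\le K$.
Let $\nu\le K$ be the first scale at which the records differ in the summary stored in $z^\iota(t)$.
By \eqref{eq:tails2} and \eqref{eq:nest}, their values of $z^\iota(t)$ differ by at least
\[
v_\nu d_\nu^\iota(t)-\tfrac13v_\nu d_\nu^\iota(t)\ge v_K\tau/3>3\delta_K .
\]

(Step 4: splicing the records.)
Suppose \eqref{eq:shadow} holds with $\delta\le\delta_K$.
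By \eqref{eq:near} and Step 3, the summary $s_{K,j}$ of $b_t$ takes a single value $s_j^*$ for $t\in T_j$.
Let $s_N^*$ be the summary $s_{K,N}$ of $b_1$.
Every consecutive pair $(s_j^*,s_{j+1}^*)$ then comes from one record: use the common endpoint of $T_j$ and $T_{j+1}$, or $b_1$ if $j=N-1$.
In particular, all the $b_t$ have the same $\hat c$ at scale $K$, and $c_{b_t}\le\hat c+\tau$.

Let $\pi$ be the polygon whose vertex at $j\tau$ is the one stored in $s_j^*$, for $0\le j\le N$.
Each of its edges is an edge of some $\hat\gamma$, so $\pi\in\Y$.
Comparison with $b_t$ at $t=\min\{(j+1)\tau,1\}$ gives $|\pi(j\tau)-y(j\tau)|\le3\tau+\delta\le4\tau$.
Hence $\|\pi-y\|\le5\tau$.

Write $\pi_j=\pi|_{[j\tau,1]}$.
We show by backward induction that
\begin{equation}\label{eq:splice}
J(\alpha\pi_j)\ge c_j-\tau^2
\end{equation}
for every past $\alpha$ at $(\pi(j\tau),j\tau)$ with the label stored in $s_j^*$.
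For $j=N$, the polygon $\hat\gamma_{b_1}$ has this label and $J(\hat\gamma_{b_1})\ge c_N$, so \eqref{eq:label} gives the claim.

Assume it for $j+1$, and let $\hat\gamma$ be the polygon of a record with summaries $s_j^*$ and $s_{j+1}^*$.
It agrees with $\pi$ on $[j\tau,(j+1)\tau]$, so
\[
J\big(\hat\gamma|_{[0,j\tau]}\pi_j\big)=J\big(\hat\gamma|_{[0,(j+1)\tau]}\pi_{j+1}\big)\ge c_{j+1}-\tau^2=c_j .
\]
Since $\hat\gamma|_{[0,j\tau]}$ has the label stored in $s_j^*$, \eqref{eq:label} gives \eqref{eq:splice}.

At $j=0$ we obtain $J(\pi)\ge\hat c-\omega_J(2\tau)-2\tau$.
Therefore, for all $t$,
\begin{equation}\label{eq:loss2}
J(y)\ge c_{b_t}-3\tau_K-2\omega_J(5\tau_K).
\end{equation}

(Step 5: the modulus.)
By (iii), there is a $Q>0$ with $4S_\nu\le N_\nu^Q$ for all $\nu$.
Since $N_1\cdots N_K\le N_K^2$, we have $v_K\ge\tau_K^{2Q}$.
Together with $\tau_{K+1}=\tau_K^2$, this gives $\delta_{K+1}\ge\tau_K^{4Q+2}/10$.
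Thus
\[
\delta_{K+1}<\delta\le\delta_K\ \Longrightarrow\ \tau_K\le(10\delta)^{1/(4Q+2)} .
\]
By \eqref{eq:loss2}, (R1) holds for $\delta\le\delta_1$ with a H\"older modulus $\omega$.
Enlarging its constant so that $\omega(\delta_1)\ge1$ covers all larger $\delta$.
\end{proof}

\end{document}
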